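\documentclass[10pt]{amsart}
\usepackage{amssymb,amsthm,amsmath}

\title[On the accuracy of Samaniego's formula]{On the accuracy of Samaniego's formula for independent lifetimes whose two signatures agree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{abstract}
For i.i.d.\ component lifetimes, Samaniego's formula expresses the reliability of a coherent system as a mixture whose weights are both the structure signature and the probability signature. In general, the equality of these two signatures for all coherent systems does not imply the formula. We show that, for $n$ independent lifetimes without ties, it nearly does. The formula then holds with an error $O(1/n)$, uniformly in the system and in time, and every marginal c.d.f.\ lies within $\pi/(2n)+O(1/n^2)$ of the mean c.d.f. The order of the first bound and the constant $\pi/2$ in the second are best possible. For independent lifetimes without ties whose signatures agree only to within $\varepsilon\leqslant n^{-6}$, we prove that the worst error in the formula has the exact order $1/n+1/\sqrt{n\log(1/\varepsilon)}$.
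\end{abstract}

\maketitle

\section{Introduction}

Let $[n]=\{1,\ldots,n\}$, with $n\geqslant 3$, be a set of components. A \emph{coherent system} on these components is described by a nondecreasing function $\phi\colon\{0,1\}^n\to\{0,1\}$ that depends on each of its variables. We write $\Phi_n$ for the set of these functions and $\phi_k$ for the mean of $\phi$ over the vectors with exactly $k$ ones.

The component lifetimes $X_1,\ldots,X_n$ have joint c.d.f.\ $F$ and marginal c.d.f.'s $F_1,\ldots,F_n$. We always suppose that there are \emph{no ties}, that is, $\Pr(X_i=X_j)=0$ for $i\neq j$. The state of component $i$ at time $t$ is $\chi_i(t)=\mathrm{Ind}(X_i>t)$. Let $T$ be the lifetime of the system, let $X_{k:n}$ be the time of the $k$th failure, and put $\overline F_S(t)=\Pr(T>t)$ and $\overline F_{k:n}(t)=\Pr(X_{k:n}>t)$. The \emph{structure signature} and the \emph{probability signature} of the system have the coordinates
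$$
s_k=\phi_{n-k+1}-\phi_{n-k}\qquad\mbox{and}\qquad p_k=\Pr(T=X_{k:n}),\qquad k\in[n].
$$
For i.i.d.\ lifetimes, the results of Samaniego \cite{Sam85} and Boland \cite{Bol01} give
\begin{equation}\label{eq:rep}
\overline F_S(t)=\sum_{k=1}^n s_k\,\overline F_{k:n}(t),\qquad t>0,
\end{equation}
and
\begin{equation}\label{eq:sig}
p_k=s_k,\qquad k\in[n].
\end{equation}

Marichal, Mathonet, and Waldhauser \cite{MMW11} determined when these identities hold for all $\phi\in\Phi_n$. For (\ref{eq:rep}), the states must be exchangeable at each time \cite[Thm.~4]{MMW11}; see \cite{NavFer20,NavRycSpi21} for later work in terms of copulas. For (\ref{eq:sig}), the set of the $k$ longest-lived components must be uniformly distributed for each $k$ \cite[Prop.~7]{MMW11}. These two conditions together characterize the laws for which the representation is valid with either signature \cite[Thm.~8]{MMW11}.

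The second condition involves only the order of the failures, and we ask how much of the first one it implies. To measure this, put
$$
\delta(F)=\max_{\phi\in\Phi_n}\max_{k\in[n]}|p_k-s_k|,\qquad
\Delta(F)=\max_{\phi\in\Phi_n}\,\sup_{t>0}\Big|\overline F_S(t)-\sum_{k=1}^n s_k\,\overline F_{k:n}(t)\Big|.
$$
For dependent lifetimes, $\delta(F)=0$ does not force $\Delta(F)$ to be small (Remark~\ref{rem:dep}). For independent lifetimes, $\Delta(F)=0$ means that $F_1=\cdots=F_n$. The question is then to what extent the signatures characterize the i.i.d.\ model among the independent ones.

In this paper we answer this question. Let $G=\frac1n\sum_iF_i$. For independent lifetimes with $\delta(F)=0$, we show that
\begin{equation}\label{eq:intro}
\sum_{i=1}^n\big(F_i(t)-G(t)\big)^2\leqslant C\,\Big(\frac{G(t)(1-G(t))}{n^2}+\frac1{n^4}\Big)
\end{equation}
with an absolute constant $C$ (Theorem~\ref{thm:l2}). From this we derive
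\begin{equation}\label{eq:intro2}
\Delta(F)\leqslant\frac Cn\qquad\mbox{and}\qquad \max_{i\in[n]}\,\sup_t|F_i(t)-G(t)|\leqslant\frac{\pi}{2n}+\frac C{n^2}
\end{equation}
(Theorems~\ref{thm:system} and \ref{thm:pi}). Both left-hand sides in (\ref{eq:intro2}) can be as large as $\pi/(2n)-O(1/n^2)$. Thus, in Euclidean norm and up to a constant factor, all the components together cannot deviate from $G$ by more than a single one can.

We also determine how accurately the signatures must agree. For $0\leqslant\varepsilon\leqslant n^{-6}$, the supremum of $\Delta(F)$ over independent lifetimes with $\delta(F)\leqslant\varepsilon$ has the exact order $1/N$ (Theorem~\ref{thm:sharp}), where
\begin{equation}\label{eq:N}
N=\min\big\{n,\sqrt{n\log(1/\varepsilon)}\big\}
\end{equation}
and $N=n$ if $\varepsilon=0$. In this range, the rate $1/n$ is therefore guaranteed precisely when $\varepsilon$ is exponentially small.

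We know of no earlier bound on $\Delta(F)$ of this kind. Navarro et al.\ \cite{NavSamBal11} gave a representation for independent heterogeneous components, but it uses a common c.d.f.\ that depends on the system. The closest results are classical ones about special cases. If $n-1$ of the lifetimes are uniform on $[0,1]$, then $\delta(F)=0$ says that the law of the last one is a quadrature rule of degree $n-1$, and the Chebyshev--Markov--Stieltjes inequalities \cite[Section~3.41]{Sze75} apply. If two marginals each occur twice, an identity of Lehmann \cite{Leh51} recovers their $L^2$ distance from the law of the failure order. Here all $n$ marginals are unknown and may be distinct. Concentration of the number of failures then gives only $|F_i-G|=O(\sqrt{(\log n)/n})$, which bounds the sum in (\ref{eq:intro}) by $O(\log n)$. Independent variables with $\delta(F)=0$ and distinct marginals do exist: permutation-fair dice \cite{GHR26} are examples. For the set of all laws of the order of independent variables, see Turvey \cite{Tur26}.

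We write $a\lesssim b$ or $a=O(b)$ if $|a|\leqslant Cb$ for an absolute constant $C$; a subscript $K$ allows $C$ to depend on $K$. The Euclidean norm is denoted by $\|\cdot\|$, and $\one=(1,\ldots,1)$. A polynomial is \emph{multi-affine} if it has degree at most one in each variable. The \emph{polar form} of a polynomial $Q$ of degree at most $m$ is the unique symmetric multi-affine polynomial $Q^{[m]}$ in $m$ variables with $Q^{[m]}(u\one)=Q(u)$. Its derivative in one variable is $\frac1m(Q')^{[m-1]}$, evaluated at the other variables. Finally, for $L>0$ we set
$$
\rho_L(t)=\frac{\sqrt{t(1-t)}}{L}+\frac1{L^2},\qquad t\in[0,1].
$$

\section{Integral identities derived from the signatures}

In this section and the next one we work under the following hypothesis.
\begin{itemize}
\item[(H)] The lifetimes are independent and have no ties, and $\delta(F)\leqslant\varepsilon\leqslant n^{-6}$.
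\end{itemize}
The number $N$ is given by (\ref{eq:N}), so that $\sqrt n\leqslant N\leqslant n$. Our first task is to turn (H) into relations between the marginals.

Let $\bfY_k\in\{0,1\}^n$ be the indicator vector of the first $k$ components to fail.

\begin{lemma}\label{lem:tv}
The law of $\bfY_k$ is within total variation distance $\delta(F)$ of the uniform law on the vectors with $k$ ones.
\end{lemma}

\begin{proof}
We may suppose that $0<k<n$. Let $\mathcal A$ be a family of $(n-k)$-subsets of $[n]$. Define a system that works when the set of working components has more than $n-k$ elements or belongs to $\mathcal A$. Then $p_{k+1}$ is the probability that the survivors of the first $k$ failures form a member of $\mathcal A$, while $s_{k+1}=|\mathcal A|/\binom nk$. A component $i$ can be irrelevant only if $\mathcal A$ consists of all the $(n-k)$-subsets that avoid $i$. As $n\geqslant3$, a family and its complement cannot both be of this type. Hence one of them defines a coherent system, and they give the same value of $|p_{k+1}-s_{k+1}|$.
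\end{proof}

We call the lifetimes \emph{normalized} if $G(t)=t$ on $[0,1]$. In this case $\sum_idF_i=n\,dt$, so each $F_i$ is Lipschitz.

\begin{lemma}\label{lem:norm}
Given independent lifetimes without ties, there are normalized independent lifetimes, with c.d.f.'s $\widetilde F_i$, that almost surely fail in the same order and satisfy $\widetilde F_i(G(t))=F_i(t)$ for all $i$ and $t$.
\end{lemma}

\begin{proof}
Let $\widetilde X_i=G(X_i-)+\xi_i\,(G(X_i)-G(X_i-))$, where the $\xi_i$ are new independent variables, uniform on $[0,1]$. If $I$ is an independent uniform index, then $X_I$ has c.d.f.\ $G$. Its distributional transform $\widetilde X_I$ is therefore uniform on $[0,1]$ (see \cite{Rus09}). Thus the $\widetilde X_i$ are normalized, and in particular they have no ties. Moreover, $X_i<X_j$ implies $\widetilde X_i\leqslant\widetilde X_j$. Finally, $X_i\leqslant t$ implies $\widetilde X_i\leqslant G(t)$, so $F_i(t)\leqslant\widetilde F_i(G(t))$. Both sides have the same sum over $i$, which forces equality.
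\end{proof}

For normalized lifetimes we write
$$
f_i(t)=F_i(t)-t,\qquad \bfF=(F_1,\ldots,F_n),\qquad \bff=(f_1,\ldots,f_n),
$$
and we denote by $\bfF_{-i}$ the vector $\bfF$ without its $i$th coordinate. Note that $\sum_if_i=0$ and $f_i(0)=f_i(1)=0$. Since $F_i$ is nondecreasing, we also have
\begin{equation}\label{eq:mono}
f_i(t')\geqslant f_i(t)-(t'-t),\qquad 0\leqslant t\leqslant t'\leqslant1.
\end{equation}
Integrals without limits are taken over $[0,1]$.

\begin{proposition}\label{prop:id}
Assume that {\rm (H)} holds and that the lifetimes are normalized. If $V$ is a polynomial of degree at most $n-1$ with $|V^{[n-1]}|\leqslant B$ on $\{0,1\}^{n-1}$, then
\begin{equation}\label{eq:id1}
\Big|\int V^{[n-1]}(\bfF_{-i})\,dF_i-\int V\,dt\Big|\leqslant 2n\varepsilon B,\qquad i\in[n].
\end{equation}
If $\Psi$ is multi-affine with $|\Psi|\leqslant B$ on $\{0,1\}^n$, then
\begin{equation}\label{eq:id2}
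\Big|\int\big(\Psi(\bfF(t))-\Psi(t\one)\big)\,dt-\frac1{n+1}\sum_{l=1}^n\int f_l\,\partial_l\Psi(\bfF)\,dF_l\Big|\leqslant 2\varepsilon B.
\end{equation}
\end{proposition}

\begin{proof}
Let $b_k$ be the value of $V^{[n-1]}$ at the Boolean vectors with $k$ ones. By independence, the first integral in (\ref{eq:id1}) is $\sum_{k=0}^{n-1}b_k\Pr(X_i=X_{k+1:n})$. The second one is $\frac1n\sum_kb_k$, since $V(t)=\sum_kb_k\binom{n-1}kt^k(1-t)^{n-1-k}$. By Lemma~\ref{lem:tv}, each of the probabilities is within $2\varepsilon$ of $1/n$. This proves (\ref{eq:id1}).

For (\ref{eq:id2}) we compute $Z=\sum_{k=0}^n\E\,\Psi(\bfY_k)$ in two ways. If each $\bfY_k$ were uniform, $Z$ would equal $(n+1)\int\Psi(t\one)\,dt$. By Lemma~\ref{lem:tv}, it differs from this value by at most $2(n+1)\varepsilon B$.

On the other hand, $\bfY_0,\ldots,\bfY_{n-1}$ are the vectors observed just before the failures. Given $X_l=t$, the vector observed just before $X_l$ has $l$th coordinate $0$, and its other coordinates are independent with means $F_j(t)$. Hence
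$$
Z=\Psi(\one)+\sum_l\int\big(\Psi(\bfF)-F_l\,\partial_l\Psi(\bfF)\big)\,dF_l .
$$
Substitute $F_l=t+f_l$, and use $\sum_ldF_l=n\,dt$ together with
$$
\sum_l\int t\,\partial_l\Psi(\bfF)\,dF_l=\int t\,d\Psi(\bfF(t))=\Psi(\one)-\int\Psi(\bfF)\,dt .
$$
We obtain $Z=(n+1)\int\Psi(\bfF)\,dt-\sum_l\int f_l\,\partial_l\Psi(\bfF)\,dF_l$, and (\ref{eq:id2}) follows.
\end{proof}

\section{Distance to the i.i.d.\ case}

We now apply Proposition~\ref{prop:id} to polar forms of polynomials concentrated near a given time. Because the $f_i$ sum to zero, such a polar form evaluated at the unknown $F_i(t)$ stays close to the polynomial evaluated at $t$, even when the degree is proportional to $n$. This will give local averages of $f_i$ and of $f_if_j$, which (\ref{eq:mono}) converts into pointwise bounds.

We need two lemmas on polynomials, both proved in Appendix~\ref{app}. The expansion behind the first one is the Krawtchouk expansion of Roos \cite{Roo00}, and estimates of the same type for elementary symmetric polynomials appear in \cite{GopYeh20}. The second one describes a Jackson kernel.

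\begin{lemma}\label{lem:polar}
Let $Q$ be a real polynomial of degree at most $m$.
\begin{enumerate}
\item[$(i)$] Let $u\in\R$, $\sigma>0$, and $\bfx\in\R^m$ satisfy $\|\bfx\|\leqslant\sigma$ and $|\sum_lx_l|\leqslant2\sigma$. If $|Q|\leqslant B$ on a complex disc $|z-u|\leqslant R$ with $R\geqslant26\sigma/\sqrt m$, then
$$
Q^{[m]}(u\one+\bfx)=Q(u)+O\Big(\frac{B\sigma}{mR}\Big)=Q(u)+\frac{Q'(u)}m\sum_lx_l+O\Big(\frac{B\sigma^2}{m^2R^2}\Big).
$$
\item[$(ii)$] Suppose that $\deg Q\leqslant D$, with $D\geqslant1$, and that $|Q|\leqslant1$ on $[0,1]$. Then $|Q^{[m]}|\lesssim\exp(O(D^2/m))$ on $\{0,1\}^m$. Moreover, $|Q(z)|\leqslant e^{2\pi\kappa}$ whenever $t\in[0,1]$, $\kappa\geqslant1$, and $|z-t|\leqslant\kappa\rho_D(t)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:kernel}
Let $L\geqslant1$ be an integer and let $t_0\in[0,1]$. Write $\rho=\rho_L$ and $\rho_0=\rho_L(t_0)$. There are a polynomial $P=P_{L,t_0}$ of degree at most $4L-4$, which is a probability density on $[0,1]$, and a continuous function $W\colon[0,1]\to(0,1/\rho_0]$ such that the following hold for every $K\geqslant1$.
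\begin{enumerate}
\item[$(i)$] $P(t)\gtrsim1/\rho_0$ if $t\in[0,1]$ and $|t-t_0|\leqslant\rho_0/2$. Also $\int|t-t_0|\,P\,dt\leqslant C_0\rho_0$ for an absolute constant $C_0$.
\item[$(ii)$] $|P(z)|\lesssim_KW(t)$ if $t\in[0,1]$ and $|z-t|\leqslant80K\rho(t)$.
\item[$(iii)$] If $H$ is the c.d.f.\ of a continuous law on $[0,1]$ with $|H(t)-t|\leqslant K\rho(t)$ on $[0,1]$, then $\int\rho^jW\,dH\lesssim_K\rho_0^j$ for $j=1,2$.
\end{enumerate}
\end{lemma}

By Lemma~\ref{lem:polar}$(ii)$, there is an absolute constant $C_1$ with the following property. If a polynomial of degree at most $4L-2\leqslant n-2$ is bounded by $1$ on $[0,1]$, then its polar forms in $n-1$ and in $n-2$ variables are $O(e^{C_1L^2/n})$ at Boolean vectors. Fix $c_1\in(0,1/4]$ with $(C_1+1)c_1^2\leqslant1/6$, and call an integer $L$ \emph{admissible} if $1\leqslant L\leqslant c_1N$. Since $L^6\leqslant6n^3e^{L^2/n}$, every admissible $L$ satisfies
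\begin{equation}\label{eq:budget}
\varepsilon\,e^{C_1L^2/n}\leqslant\frac{6n^3\varepsilon^{5/6}}{L^6}\leqslant\frac{6}{L^6n^2}.
\end{equation}

The next proposition contains the main computation.

\begin{proposition}\label{prop:key}
Assume that {\rm (H)} holds, that the lifetimes are normalized, and that $n\geqslant6$. Let $L$ be admissible and let $K\geqslant1$ be such that $|f_i|\leqslant K\rho_L$ on $[0,1]$ for all $i$. Put
$$
M=\max\Big\{1,\ \sup_t\frac{\|\bff(t)\|}{\rho_L(t)}\Big\}.
$$
Then, with the notation of Lemma~\ref{lem:kernel}, we have for all $t_0\in[0,1]$, $i\in[n]$, and $A\subseteq[n]$,
\begin{align}
\Big|\int f_i\,P\,dt\Big|&\lesssim_K\frac{\rho_0}{\sqrt n},\label{eq:lin}\\
\int\Big(\sum_{i\in A}f_i\Big)^2P\,dt&\lesssim_K\Big(M^2+\frac{M|A|^{3/2}}n\Big)\rho_0^2.\label{eq:quad}
\end{align}
\end{proposition}

\begin{proof}
All constants in this proof may depend on $K$. Note that $M\leqslant K\sqrt n$.

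For a fixed $t$, we use Lemma~\ref{lem:polar}$(i)$ with $u=t$, $\sigma=M\rho(t)$, and $R=40K\rho(t)$, taking for $\bfx$ the vector $\bff(t)$ with at most three coordinates removed. Its hypotheses hold, because $\sum_if_i=0$ gives $|\sum_lx_l|\leqslant\sqrt3\,\sigma$, and $m\geqslant n/2$ gives $26\sigma/\sqrt m\leqslant R$. We have $\sigma/(mR)\lesssim M/n$. By Lemma~\ref{lem:kernel}$(ii)$ and Cauchy's estimate, $|P|\lesssim W(t)$ and $|P'|\lesssim W(t)/\rho(t)$ on the disc $|z-t|\leqslant R$.

Let $V(u)=\int_u^1P(v)\,dv$. On the disc we have $|V-V(t)|\lesssim\rho(t)W(t)$, and so
$$
V^{[n-1]}(\bfF_{-i}(t))=V(t)+O\big(M\rho(t)W(t)/n\big).
$$
We insert this into (\ref{eq:id1}). Since $0\leqslant V\leqslant1$ on $[0,1]$ and $\rho_0\geqslant L^{-2}$, the right-hand side of (\ref{eq:id1}) is $O(\rho_0/n)$ by (\ref{eq:budget}). Lemma~\ref{lem:kernel}$(iii)$ then gives $\int V\,df_i=O(M\rho_0/n)$. As $\int V\,df_i=\int f_iP\,dt$, this proves (\ref{eq:lin}).

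Now let $i\neq j$. Let $\Psi(\bfy)$ be the polar form, in the $n-2$ variables $y_l$ with $l\notin\{i,j\}$, of
$$
Q(u)=(y_i-u)(y_j-u)P(u).
$$
Then $\Psi$ is multi-affine in all $n$ variables and $\Psi(t\one)=0$. Since $P\lesssim L^2$ on $[0,1]$, we have $|\Psi|\lesssim L^2e^{C_1L^2/n}$ on $\{0,1\}^n$. By (\ref{eq:budget}), the right-hand side of (\ref{eq:id2}) is therefore $O(\rho_0^2/n^2)$.

Take $\bfy=\bfF(t)$ and put $g=|f_i|+|f_j|$. Then $Q(t)=f_if_jP$ and $|Q'(t)|\lesssim gW$. On the disc, $|Q|\lesssim\rho^2W$, while $Q'(u)$ and $(y_j-u)P(u)$ are $O(\rho W)$. We apply Lemma~\ref{lem:polar}$(i)$ to these three polynomials, using the second expansion for $Q$, where $\sum_lx_l=-f_i-f_j$. We get
\begin{align*}
\Psi(\bfF)&=f_if_jP+O\big((g^2/n+M^2\rho^2/n^2)\,W\big),\\
|\partial_i\Psi(\bfF)|&\lesssim(|f_j|+M\rho/n)\,W,\\
|\partial_l\Psi(\bfF)|&\lesssim(g+M\rho/n)\,W/n,\qquad l\notin\{i,j\},
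\end{align*}
and the symmetric bound for $\partial_j\Psi$. Using $|f_l|\leqslant K\rho$ and $\sum_ldF_l=n\,dt$ in (\ref{eq:id2}), we arrive at
\begin{align*}
\Big|\int f_if_jP\,dt\Big|\lesssim{}&\frac{\rho_0^2}{n^2}+\int\Big(\frac{g^2}n+\frac{M^2\rho^2}{n^2}+\frac{\rho g}n\Big)W\,dt\\
&+\frac1n\int\rho\Big(|f_j|+\frac{M\rho}n\Big)W\,dF_i+\frac1n\int\rho\Big(|f_i|+\frac{M\rho}n\Big)W\,dF_j .
\end{align*}

Let $r=|A|$ and sum over the ordered pairs $i\neq j$ in $A$. At each $t$ we have
$$
\sum_{i\neq j}g^2\leqslant4rM^2\rho^2,\qquad\sum_{i\neq j}g\leqslant2r^{3/2}M\rho,\qquad\sum_{j\in A}\Big(|f_j|+\frac{M\rho}n\Big)\leqslant2\sqrt r\,M\rho .
$$
By Lemma~\ref{lem:kernel}$(iii)$, the integral of $\rho^2W$ against $dt$, or against any $dF_i$, is $O(\rho_0^2)$. So the sum over the pairs satisfies the bound in (\ref{eq:quad}). The diagonal terms add at most $\int M^2\rho^2P\,dt\lesssim M^2\rho_0^2$.
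\end{proof}

We first use (\ref{eq:lin}) to bound each $f_i$ separately. The argument is in the spirit of Esseen's smoothing inequality, applied at successively finer scales.

\begin{proposition}\label{prop:sup}
If {\rm (H)} holds and the lifetimes are normalized, then $|f_i|\lesssim\rho_N$ on $[0,1]$ for every $i\in[n]$.
\end{proposition}

\begin{proof}
Since $\rho_N\geqslant n^{-2}$, we may suppose that $n$ is large. Fix an integer $\kappa\geqslant1188\,C_0$. We claim that if $\kappa L$ is admissible and $\max_i|f_i|\leqslant\rho_L$ on $[0,1]$, then $\max_i|f_i|\leqslant\rho_L/4$ on $[0,1]$.

Suppose instead that $f_i(t_1)>4a$, where $a=\rho_L(t_1)/16$. Then $t_1+4a<1$. Put $t_0=t_1+a$. By (\ref{eq:mono}), $f_i(t)\geqslant2a$ whenever $|t-t_0|\leqslant a$. For every $t\in[0,1]$ we also have
$$
\rho_L(t)\leqslant\rho_L(t_1)+\frac{\sqrt{|t-t_1|}}L\leqslant2\rho_L(t_1)+|t-t_1|\leqslant33a+|t-t_0|.
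$$
As $f_i\geqslant-\rho_L$, these two facts show that $f_i(t)\geqslant2a-36|t-t_0|$ on all of $[0,1]$. Let $P=P_{\kappa L,t_0}$. Since $\rho_{\kappa L}(t_0)\leqslant\rho_L(t_0)/\kappa\leqslant33a/\kappa$, Lemma~\ref{lem:kernel}$(i)$ gives
$$
\int f_iP\,dt\geqslant2a-36\,C_0\cdot\frac{33a}\kappa\geqslant a.
$$
However, $\rho_L\leqslant\kappa^2\rho_{\kappa L}$, so (\ref{eq:lin}) applies at the scale $\kappa L$ with $K=\kappa^2$. It bounds the same integral by $O(a/\sqrt n)$, which is a contradiction once $n$ exceeds an absolute constant. The case $f_i(t_1)<-4a$ is treated in the same way with $t_0=t_1-a$. This proves the claim.

We have $|f_i|\leqslant1\leqslant\rho_1$ and $\rho_L/4\leqslant\rho_{2L}$. By induction, $\max_i|f_i|\leqslant\rho_L$ for the first $L\in\{1,2,4,\ldots\}$ such that $\kappa L>c_1N$. For this $L$ we have $\rho_L\lesssim\rho_N$.
\end{proof}

Proposition~\ref{prop:sup} gives $\|\bff\|\lesssim\sqrt n\,\rho_N$. With (\ref{eq:quad}) we can remove the whole factor $\sqrt n$.

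\begin{theorem}\label{thm:l2}
Assume that {\rm (H)} holds. For every $t$ we have
$$
\sum_{i=1}^n\big(F_i(t)-G(t)\big)^2\lesssim\frac{G(t)(1-G(t))}{N^2}+\frac1{N^4}.
$$
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:norm} we may suppose that the lifetimes are normalized, and again we may suppose that $n$ is large. Then $L=\lfloor c_1N\rfloor$ is admissible and $\rho_N\leqslant\rho_L\lesssim\rho_N$. By Proposition~\ref{prop:sup}, Proposition~\ref{prop:key} applies with an absolute constant $K$. It suffices to prove that $M\lesssim1$.

Fix $t_0$ and let $a_1\geqslant a_2\geqslant\cdots$ be the positive terms among the $n$ numbers $f_i(t_0)/\rho_0$. They do not exceed $K$. Let $A$ be the set of indices that give $a_1,\ldots,a_r$, and consider the interval
$$
\big[\,t_0,\ t_0+a_r\rho_0/(2K)\,\big].
$$
It lies in $[0,1]$, because $t_0+a_r\rho_0\leqslant F_i(t_0)$ for $i\in A$. On this interval, (\ref{eq:mono}) gives $\sum_{i\in A}f_i\geqslant ra_r\rho_0/2$, and Lemma~\ref{lem:kernel}$(i)$ gives $P\gtrsim1/\rho_0$. The left-hand side of (\ref{eq:quad}) is thus $\gtrsim r^2a_r^3\rho_0^2$, so
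$$
a_r^3\lesssim\frac{M^2}{r^2}+\frac M{n\sqrt r}.
$$
Consequently,
$$
\sum_ra_r^2\lesssim M^{4/3}\sum_{r=1}^nr^{-4/3}+\Big(\frac Mn\Big)^{2/3}\sum_{r=1}^nr^{-1/3}\lesssim M^{4/3}.
$$
The negative terms satisfy the same bound, by means of intervals to the left of $t_0$. Hence $\|\bff(t_0)\|^2/\rho_0^2\lesssim M^{4/3}$ for every $t_0$. Taking the supremum yields $M^2\lesssim M^{4/3}$. Since $M$ is finite, we conclude that $M\lesssim1$.
\end{proof}

We can now bound the error in Samaniego's formula.

\begin{theorem}\label{thm:system}
Assume that {\rm (H)} holds. For every $t$, the law of $(\chi_1(t),\ldots,\chi_n(t))$ is within total variation distance $O(1/N)$ of the law of $n$ i.i.d.\ Bernoulli variables with mean $1-G(t)$. Moreover, $\Delta(F)\lesssim1/N$. In particular, $\Delta(F)\lesssim1/n$ if $\delta(F)=0$.
\end{theorem}

\begin{proof}
Call these two laws $\mu$ and $\mu_0$, and let $v=G(t)(1-G(t))$. Suppose first that $v\geqslant N^{-2}$. By the Cauchy--Schwarz inequality and Theorem~\ref{thm:l2},
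$$
4\,d_{\mathrm{TV}}(\mu,\mu_0)^2\leqslant\sum_{\bfx}\frac{\mu(\bfx)^2}{\mu_0(\bfx)}-1=\prod_{i=1}^n\Big(1+\frac{(F_i(t)-G(t))^2}v\Big)-1\lesssim\frac1{N^2}.
$$
If $v<N^{-2}$, the same theorem gives
$$
d_{\mathrm{TV}}(\mu,\mu_0)\leqslant\sum_i|F_i(t)-G(t)|\lesssim\frac{\sqrt n}{N^2}\leqslant\frac1N .
$$

The left-hand side of (\ref{eq:rep}) is the mean of $\phi(\bfx)$ under $\mu$. By summation by parts, the right-hand side is the mean of $\phi_{x_1+\cdots+x_n}$ under $\mu$. These two functions take values in $[0,1]$ and have the same mean under the exchangeable law $\mu_0$. So the two sides of (\ref{eq:rep}) differ by at most $2\,d_{\mathrm{TV}}(\mu,\mu_0)$.
\end{proof}

When the signatures agree exactly, Theorem~\ref{thm:l2} allows us to use polynomials of the full degree $n-1$. This leads to the best constant for a single marginal.

\begin{theorem}\label{thm:pi}
Assume that the lifetimes are independent and have no ties, and that $\delta(F)=0$. Then
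$$
\max_{i\in[n]}\,\sup_t|F_i(t)-G(t)|\leqslant\frac\pi{2n}+O\Big(\frac1{n^2}\Big).
$$
\end{theorem}

\begin{proof}
We may suppose that the lifetimes are normalized and that $n$ is large. Fix $i$, let $\tau=\frac1{n-1}\sum_{l\neq i}F_l$, and let $\nu$ be the law of $\tau(X_i)$.

Let $V$ be a polynomial of degree at most $n-1$ with $V=O(1)$ on $[0,1]$. The vector $\bfx=\bfF_{-i}(t)-\tau(t)\one$ has sum zero, and $\|\bfx\|\leqslant\|\bff(t)\|\lesssim\rho_n(t)$ by Theorem~\ref{thm:l2}. We also have $|\tau(t)-t|\lesssim\rho_n(t)$. By Lemma~\ref{lem:polar}$(ii)$, it follows that $V=O(1)$ on the disc with center $\tau(t)$ and radius $\rho_n(t)$. Lemma~\ref{lem:polar}$(i)$ then gives $V^{[n-1]}(\bfF_{-i}(t))=V(\tau(t))+O(n^{-2})$, and (\ref{eq:id1}) with $\varepsilon=0$ becomes
\begin{equation}\label{eq:nu}
\int V\,d\nu=\int V\,dt+O(n^{-2}).
\end{equation}

We now use Selberg's polynomials (see \cite{Vaa85} and \cite[Chap.~1]{Mon94}). The indicator of an arc of $\R/2\pi\mathbb Z$ has a majorant and a minorant that are trigonometric polynomials of degree at most $n-1$, are bounded by an absolute constant, and lie at distance $2\pi/n$ from it in $L^1(d\theta)$. Take an arc centered at $0$, pass to even parts, and substitute $t=\sin^2(\theta/2)$, noting that $dt\leqslant d\theta/2$ on $[0,\pi]$. For each $u\in(0,1)$ we obtain uniformly bounded polynomials $V^\pm$ of degree at most $n-1$ such that
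$$
V^-\leqslant\mathrm{Ind}_{[0,u]}\leqslant V^+\ \mbox{ on }[0,1]\qquad\mbox{and}\qquad\Big|\int V^\pm\,dt-u\Big|\leqslant\frac\pi{2n}.
$$
By (\ref{eq:nu}) and a passage to the limit, both $\nu([0,u])$ and $\nu([0,u))$ are within $\pi/(2n)+O(n^{-2})$ of $u$, for every $u\in[0,1]$. As $\tau$ is nondecreasing, we have
$$
\nu([0,\tau(t)))\leqslant F_i(t)\leqslant\nu([0,\tau(t)]).
$$
The result follows, since $f_i=(1-1/n)(F_i-\tau)$.
\end{proof}

\begin{remark}
We used (\ref{eq:id2}) only for functions that are symmetric in all but two variables, and (\ref{eq:id1}) involves only the rank of one component. For independent lifetimes without ties, the conclusions of Theorems~\ref{thm:l2}--\ref{thm:pi} (with $N=n$) therefore hold under a weaker condition than $\delta(F)=0$. It is enough that, for every $k$, each component be among the first $k$ to fail with probability $k/n$, and each pair with probability $k(k-1)/(n(n-1))$. These $O(n^3)$ equations control the reliability of all coherent systems.
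\end{remark}

\section{Optimality of the bounds}

One family of examples matches the bounds of the previous section. It rests on the link with quadrature mentioned in the introduction, for which we claim no novelty; a continuous model with a distinguished die also appears in \cite{GHR26}.

\begin{example}\label{ex:gauss}
Let $d$ be odd and let $\nu_d$ be the Gauss--Legendre rule with $d$ nodes on $[0,1]$ (see \cite[Sections~3.4 and 15.3]{Sze75}). It is a probability measure, symmetric about $1/2$, that integrates polynomials of degree less than $2d$ exactly. Its mass at $1/2$ is
$$
\lambda_d=\frac{4^{d-1}}{d^2}\binom{d-1}{(d-1)/2}^{-2}=\frac\pi{2d}+O\Big(\frac1{d^2}\Big).
$$
Take independent lifetimes with $X_1,\ldots,X_{n-1}$ uniform on $[0,1]$ and $X_n$ of law $\nu_d$. There are no ties, and $F_n(1/2)=(1+\lambda_d)/2$. Hence
\begin{equation}\label{eq:ex1}
F_n(1/2)-G(1/2)=\frac{\lambda_d}2\Big(1-\frac1n\Big).
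\end{equation}
Consider the coherent system $\phi(\bfx)=x_n\max\{x_1,\ldots,x_{n-1}\}$. It has $\phi_1=0$ and $\phi_k=k/n$ for $k\neq1$. At $t=1/2$, the left-hand and right-hand sides of (\ref{eq:rep}) are, respectively,
$$
\frac{1-\lambda_d}2\,(1-2^{1-n})\qquad\mbox{and}\qquad\frac12-\frac{\lambda_d}{2n}-2^{-n}\Big(1+\frac{n-2}n\,\lambda_d\Big).
$$
Subtracting, we find
\begin{equation}\label{eq:ex2}
\Delta(F)\geqslant\frac{\lambda_d}2\Big(1-\frac1n\Big)(1-2^{2-n})\geqslant\frac{\lambda_d}6 .
\end{equation}
\end{example}

\begin{lemma}\label{lem:gauss}
In Example~\ref{ex:gauss} we have $\delta(F)\leqslant4n\,e^{-2d^2/n}$. If $2d\geqslant n$, then all $n!$ failure orders are equally likely, and $\delta(F)=0$.
\end{lemma}

\begin{proof}
Given the rank of $X_n$, the other components fail in a uniform order. The total variation distance between the law of the failure order and the uniform law is therefore the maximum, over $I\subseteq\{0,\ldots,n-1\}$, of
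$$
\Big|\int V_I\,d\nu_d-\int V_I\,dt\Big|,\qquad\mbox{where }V_I(t)=\sum_{k\in I}\binom{n-1}kt^k(1-t)^{n-1-k}.
$$
This distance bounds $\delta(F)$, and it vanishes if $2d\geqslant n$.

For complex $\zeta$ with imaginary part $\beta$, we have
$$
|V_I(\sin^2(\zeta/2))|\leqslant\big(|\sin(\zeta/2)|^2+|\cos(\zeta/2)|^2\big)^{n-1}=(\cosh\beta)^{n-1}\leqslant e^{n\beta^2/2}.
$$
Shifting the line of integration to $|\beta|=|j|/n$ shows that the $j$th Fourier coefficient of this even trigonometric polynomial has modulus at most $e^{-j^2/(2n)}$. The terms with $|j|<2d$ form a polynomial in $t$ that $\nu_d$ integrates exactly. The sum of the remaining terms is at most $2n\,e^{-2d^2/n}$ in absolute value, which gives the bound.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $\mathcal F_n(\varepsilon)$ be the set of joint c.d.f.'s of $n$ independent lifetimes without ties such that $\delta(F)\leqslant\varepsilon$.
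\begin{enumerate}
\item[$(i)$] We have
$$
\sup_{F\in\mathcal F_n(0)}\,\max_{i\in[n]}\,\sup_t|F_i(t)-G(t)|=\frac\pi{2n}+O\Big(\frac1{n^2}\Big)
$$
and
$$
\frac\pi{2n}-O\Big(\frac1{n^2}\Big)\leqslant\sup_{F\in\mathcal F_n(0)}\Delta(F)\lesssim\frac1n .
$$
\item[$(ii)$] For $0<\varepsilon\leqslant n^{-6}$, the supremum of $\Delta(F)$ over $\mathcal F_n(\varepsilon)$ lies between two positive absolute constant multiples of
$$
\frac1n+\frac1{\sqrt{n\log(1/\varepsilon)}}\,.
$$
\end{enumerate}
Both assertions remain true if only absolutely continuous lifetimes are allowed.
\end{theorem}

\begin{proof}
The upper bounds are Theorems~\ref{thm:system} and \ref{thm:pi}.

For the lower bounds in $(i)$, let $d$ be the least odd integer with $d\geqslant n/2$. Then $\lambda_d=\pi/n+O(n^{-2})$, and we apply Lemma~\ref{lem:gauss}, (\ref{eq:ex1}), and (\ref{eq:ex2}).

For $(ii)$, let $d$ be the least odd integer with $d\geqslant N$. By Lemma~\ref{lem:gauss}, $\delta(F)=0$ if $N=n$, and $\delta(F)\leqslant4n\varepsilon^2\leqslant\varepsilon$ otherwise. By (\ref{eq:ex2}), $\Delta(F)\gtrsim1/N$.

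Finally, Lemma~\ref{lem:norm} makes these examples absolutely continuous. It preserves $\delta(F)$, and it reproduces at time $G(1/2)$ the law of the states at time $1/2$.
\end{proof}

\begin{remark}\label{rem:dep}
Independence cannot be removed from Theorem~\ref{thm:system}. Let $(R_1,\ldots,R_n)$ be a uniform random permutation of $[n]$ and let $X_i=R_i/R_n$. All failure orders are equally likely, so $\delta(F)=0$. At time $1$ the system of Example~\ref{ex:gauss} has failed, and the number of working components is uniform on $\{0,\ldots,n-1\}$. The two sides of (\ref{eq:rep}) then differ by $\frac12-\frac1{2n}-\frac1{n^2}$.
\end{remark}

\begin{remark}
We have not determined the best constant in the bound $\Delta(F)\lesssim1/n$; Theorem~\ref{thm:sharp} shows only that it is at least $\pi/2$. We have also not optimized the exponent in the condition $\varepsilon\leqslant n^{-6}$, and larger values of $\varepsilon$ are not covered.
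\end{remark}

\appendix
\section{}\label{app}

This appendix contains the proofs of Lemmas~\ref{lem:polar} and \ref{lem:kernel}. Both use the following change of variable. Write $t\in[0,1]$ as $\sin^2(\theta/2)$ with $\theta\in[0,\pi]$, and write $z\in\mathbb C$ as $\sin^2(\zeta/2)$ with $\operatorname{Re}\zeta\in[0,\pi]$. Put $h=|\zeta-\theta|/\pi$. We have
$$
z-t=\sin\frac{\zeta-\theta}2\,\sin\frac{\zeta+\theta}2 .
$$
Recall that $|\sin(a+ib)|^2=\sin^2a+\sinh^2b$. Thus the first factor has modulus at least $h$. The squared modulus of the second factor exceeds that of the first by $\sin(\operatorname{Re}\zeta)\sin\theta\geqslant0$. Its modulus is also at least $\min\{\sin(\theta/2),\cos(\theta/2)\}\geqslant\sqrt{t(1-t)}$. Hence
\begin{equation}\label{eq:geo}
|z-t|\geqslant h\,\max\big\{h,\sqrt{t(1-t)}\big\}.
\end{equation}
In particular, for $\kappa\geqslant1$,
\begin{equation}\label{eq:geo2}
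|z-t|\leqslant\kappa\rho_L(t)/2\quad\Longrightarrow\quad|\zeta-\theta|\leqslant\pi\kappa/L .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:polar}]
Let $e_r$ be the $r$th elementary symmetric polynomial. We have
\begin{equation}\label{eq:taylor}
Q^{[m]}(u\one+\bfx)=\sum_{r=0}^m\frac{Q^{(r)}(u)}{r!}\,\frac{e_r(\bfx)}{\binom mr},
\end{equation}
since both sides are symmetric and multi-affine in $\bfx$ and agree on the diagonal. If $\|\bfx\|\leqslant\sigma$ and $|\sum_lx_l|\leqslant2\sigma$, then
$$
\prod_l|1+zx_l|\leqslant\exp\Big(\operatorname{Re}z\sum_lx_l+\frac{|z|^2\|\bfx\|^2}2\Big)\leqslant\exp\Big(2\sigma|z|+\frac{\sigma^2|z|^2}2\Big).
$$
Cauchy's estimate on $|z|=\sqrt r/\sigma$ gives $|e_r(\bfx)|\leqslant(e^{5/2}\sigma/\sqrt r)^r$. As $\binom mr\geqslant(m/r)^r$, we obtain
\begin{equation}\label{eq:er}
\frac{|e_r(\bfx)|}{\binom mr}\leqslant\Big(\frac{13\,\sigma\sqrt r}m\Big)^r,\qquad1\leqslant r\leqslant m.
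\end{equation}

$(i)$ Put $b=13\sigma/(mR)$, so that $b\sqrt m\leqslant1/2$. By Cauchy's estimate and (\ref{eq:er}), the $r$th term of (\ref{eq:taylor}) has modulus at most $B(b\sqrt r)^r$. For $j=1,2$, the terms with $r\geqslant j$ therefore contribute at most $Bb^j\sum_{r\geqslant j}r^{j/2}2^{j-r}\lesssim Bb^j$.

$(ii)$ The function $Q(\sin^2(\zeta/2))$ is a trigonometric polynomial of degree at most $D$, bounded by $1$ on the real line. By the maximum principle, $|Q(z)|\leqslant e^{D|\operatorname{Im}\zeta|}$. Together with (\ref{eq:geo2}), this proves the second assertion.

For the first one, let $\bfy\in\{0,1\}^m$ have mean $u$; we may suppose that $0<u<1$. The vector $\bfx=\bfy-u\one$ has sum zero and norm $\sigma=\sqrt{mu(1-u)}$. On the disc with center $u$ and radius $26\sigma\sqrt r/m$, inequality (\ref{eq:geo}) gives $|\operatorname{Im}\zeta|\leqslant26\pi\sqrt{r/m}$. By Cauchy's estimate on this disc and (\ref{eq:er}), the $r$th term of (\ref{eq:taylor}) has modulus at most
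$$
2^{-r}\exp\big(26\pi D\sqrt{r/m}\big)\leqslant\Big(\frac{\sqrt e}2\Big)^r\exp\Big(\frac{(26\pi D)^2}{2m}\Big).
$$
It remains to sum over $r$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Let $\theta_0$ correspond to $t_0$, and put
$$
w(t)=\frac1{1+L|\theta-\theta_0|},\qquad W=\frac{w^8}{\rho_0}.
$$
Since $\sqrt{t(1-t)}=\frac12\sin\theta$ and $\rho_0\geqslant L^{-2}$, we have $\rho\leqslant\rho_0/w$. It follows that $dt\leqslant L\rho\,d\theta\leqslant(L\rho_0/w)\,d\theta$, whence
\begin{equation}\label{eq:w}
|t-t_0|\leqslant\frac{\rho_0}{w^2}\qquad\mbox{and}\qquad\int w^3\,dt\leqslant2\rho_0 .
\end{equation}
Define
$$
J(x)=\Big(\frac{\sin(Lx/2)}{L\sin(x/2)}\Big)^8,\qquad P_0(t)=J(\theta-\theta_0)+J(\theta+\theta_0).
$$
The function $J$ is an even nonnegative trigonometric polynomial of degree $4L-4$. So $P_0$ is a polynomial in $t$ of degree at most $4L-4$, nonnegative on $[0,1]$.

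We have $J(x)\geqslant(2/\pi)^8$ for $|x|\leqslant\pi/L$. By (\ref{eq:geo2}), $P_0(t)\gtrsim1$ for $t\in[0,1]$ with $|t-t_0|\leqslant\rho_0/2$.

In the strip $|\operatorname{Im}x|\leqslant160\pi K/L$, the numerator $\sin(Lx/2)$ is $O_K(1)$. So is the quotient defining $J$, which is a mean of $L$ exponentials with frequencies at most $L/2$ in absolute value. In this strip we thus have
$$
|J(x)|\lesssim_K\big(1+L\operatorname{dist}(x,2\pi\mathbb Z)\big)^{-8}.
$$
Since $\operatorname{dist}(\theta\pm\theta_0,2\pi\mathbb Z)\geqslant|\theta-\theta_0|$, we deduce from (\ref{eq:geo2}) that $|P_0(z)|\lesssim_Kw(t)^8$ for $|z-t|\leqslant80K\rho(t)$.

These bounds and (\ref{eq:w}) show that $\rho_0\lesssim\int P_0\,dt\lesssim\rho_0$. The polynomial $P=P_0/\int P_0\,dt$ then satisfies $(ii)$ and the first part of $(i)$. The second part follows from (\ref{eq:w}), because $|t-t_0|\,P\lesssim w^6$.

For $(iii)$, note that $\rho^jW\leqslant\rho_0^{j-1}w^3$. Integrating by parts, and using that $w$ is monotone on each side of $t_0$, we obtain
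$$
\int w^3\,dH=\int w^3\,dt-\int(H(t)-t)\,d(w^3)\leqslant2\rho_0+3K\rho_0\int w\,|dw|\leqslant(2+3K)\rho_0 .
$$
This completes the proof.
\end{proof}

\end{document}
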